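\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}
\usepackage[noend]{algorithmic}
\usepackage[ruled]{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\bs}{{\bm s}}
\newcommand{\bo}{{\bm o}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Qm}{Q^{\mathrm{mon}}}
\newcommand{\Zivny}{\v{Z}ivn\'y}

\title{Query Bounds for $k$-Submodular Function Maximization\\ beyond the Greedy Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative $k$-submodular function on $n$ elements can be maximized within a factor of $1/2$ with $O(nk)$ value queries. This paper studies the cost of every larger ratio. For fixed $n$ and $\rho\in[1/2,1]$, and $k\to\infty$, we prove that the number of queries needed for a $\rho$-approximation is $\Theta(k^d)$, where $d=\min\{n,\lceil(2\rho-1)n\rceil+1\}$. This holds with or without monotonicity.

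For monotone functions, fixed $k\geq2$ and $n\to\infty$, we show that the ratio $k/(2k-1)+\varepsilon$ costs $\exp(\Theta(\varepsilon\log(1+k\varepsilon))\,n)$ queries, with absolute implied constants. Our upper and lower bounds on the coefficient of $n$ agree asymptotically as $k\varepsilon\to\infty$. For each $k\geq3$ they are within a factor of $4/3+o(1)$ as $\varepsilon\to0$.

We also prove that, for an absolute constant $\gamma>0$ and all large $k$, the ratio $1/2+k^{-\gamma}$ is NP-hard even for explicit sums of monotone $k$-submodular functions of two variables.
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ elements, let $k\geq2$, and write $[k]=\{1,\dots,k\}$. A vector $\bx\in\{0,1,\dots,k\}^V$ gives labels to some elements of $V$, with $0$ meaning unlabeled. A function $f:\{0,1,\dots,k\}^V\to\bbR$ is \emph{$k$-submodular}~\cite{hk} if
\[
f(\bx)+f(\by)\geq f(\bx\sqcup\by)+f(\bx\sqcap\by)
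\]
for all $\bx,\by$. Here $\bx\sqcap\by$ keeps the labels common to $\bx$ and $\by$, and $\bx\sqcup\by$ keeps the labels of either vector that the other does not contradict with a different nonzero label. We write $\bx\preceq\by$ if $\by$ arises from $\bx$ by labeling more elements. The function is \emph{monotone} if $\bx\preceq\by$ implies $f(\bx)\leq f(\by)$.

Ward and \Zivny~\cite{wz} gave a $1/3$-approximation algorithm for maximizing a nonnegative $k$-submodular function given by a value oracle. Iwata, Tanigawa, and Yoshida~\cite{ity} designed randomized greedy algorithms that use $O(nk)$ queries and attain the ratio $1/2$ in general and
\[
\rho_k:=\frac{k}{2k-1}
\]
for monotone functions. Building on Feige, Mirrokni, and Vondr\'ak~\cite{fmv}, they also showed that any fixed ratio above $(k+1)/(2k)$ needs exponentially many queries. Chen~\cite{chen} recently closed this gap by proving that the ratio $\rho_k+\varepsilon$ needs at least $\frac{\varepsilon}{2}\exp(\varepsilon^2n/8)-1$ queries for monotone functions. For non-monotone functions, Oshima~\cite{oshima} obtained the ratio $(k^2+1)/(2k^2+1)$ for $k\geq3$, and Aggarwal~\cite{aggarwal} came arbitrarily close to $\rho_k$ for $k\geq5$.

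These results locate the point at which the problem becomes hard, but they say little about how hard it becomes. The lower bounds do not grow with $k$, whereas exhaustive search takes $k^n$ queries. For example, they are consistent with a $0.99$-approximation that uses $2^nk$ queries.

In this paper we bound the cost of each ratio from both sides. Let $Q_{n,k}(\rho)$ be the least $Q$ such that some randomized algorithm, making at most $Q$ queries, returns $\bs$ with $\bbE[f(\bs)]\geq\rho\max f$ for every nonnegative $k$-submodular $f$. Let $\Qm_{n,k}(\rho)\leq Q_{n,k}(\rho)$ be the same quantity for monotone functions. Our first result (Corollary~\ref{cor:stair}) is that, for fixed $n$ and $\rho\in[1/2,1]$, as $k\to\infty$ both quantities are
\[
\Theta(k^d),\qquad d=\min\{n,\ \lceil(2\rho-1)n\rceil+1\}.
\]
Thus each extra factor of $k$ in the number of queries buys exactly $1/(2n)$ in the ratio, until exhaustive search becomes affordable. For every $n\geq2$, any fixed improvement on the ratio $1/2$ of~\cite{ity} needs $\Omega(k^2)$ queries, and any fixed ratio above $1-1/n$ needs $\Omega(k^n)$.

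Our second result (Theorem~\ref{thm:compare}) treats monotone functions with a fixed number of labels. All logarithms are natural. Define
\[
E_k^-(\rho)=\liminf_{n\to\infty}\frac{\log\Qm_{n,k}(\rho)}{n},\qquad
E_k^+(\rho)=\limsup_{n\to\infty}\frac{\log\Qm_{n,k}(\rho)}{n}.
\]
Let $\kl(a\|u)=a\log\frac au+(1-a)\log\frac{1-a}{1-u}$ and $D(q)=\kl(q\|1/k)$. For every $k\geq2$ and $\rho=\rho_k+\varepsilon\in(\rho_k,1]$ we prove
\begin{equation}\label{eq:sandwich}
D\Bigl(\frac1k+\frac{\varepsilon}{\rho_k}\Bigr)\leq E_k^-(\rho)\leq E_k^+(\rho)\leq D\Bigl(\frac1k+\frac{\varepsilon}{\rho\rho_k}\Bigr).
\end{equation}
Both ends are $\Theta(\varepsilon\log(1+k\varepsilon))$, uniformly in $k$ and $\varepsilon$. Refined bounds show that $E_k^\pm(\rho)=(2+o(1))\varepsilon\log(k\varepsilon)$ as $k\varepsilon\to\infty$, and that $E_k^+/E_k^-\leq4/3+o(1)$ for fixed $k\geq3$ as $\varepsilon\to0$. We do not determine the exact exponent for fixed $k$ and fixed $\rho\in(\rho_k,1)$. Our upper bounds count queries, not running time.

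The upper bound in the first result comes from enumerating some optimal labels and completing greedily. For fixed $k$ this is wasteful, because its exponent is linear in $\varepsilon$ while the truth is quadratic. The upper bound in~\eqref{eq:sandwich} instead takes the best of many independent runs of a new randomized greedy rule. The rule is designed so that its distribution can be tilted, at a small cost in relative entropy, toward whichever label is optimal (Lemma~\ref{lem:tilt}).

The simplest nontrivial hard function in our first result is a sum of functions of two variables, and this leads to a third result (Theorem~\ref{thm:np}). For large $k$ the ratio $1/2+k^{-\gamma}$ is NP-hard for explicit sums of monotone $k$-submodular functions of two variables, where $\gamma>0$ is an absolute constant. Ward and \Zivny~\cite{wz} had shown hardness beyond $1/2$ for non-monotone functions with $k=2$, assuming $\mathrm{NP}\neq\mathrm{RP}$.

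Several ideas come from earlier work. The model for our first result is the theorem of Nemhauser and Wolsey~\cite{nw} that partial enumeration followed by greedy completion is optimal, for its order of query complexity, in monotone submodular maximization under a cardinality constraint. The hidden-solution argument is that of~\cite{nw,fmv,ity}. The work closest to Section~\ref{sec:fixed} is~\cite{chen}, whose hard function also depends only on the numbers of correct and incorrect labels, and is linear in the former beyond a straight cutoff. Using the Chernoff bound in place of Hoeffding's inequality in that proof would already give the order $\varepsilon\log(1+k\varepsilon)$ in our lower bound. The constants require two further features, an initial linear piece and a curved cutoff. Our algorithmic analysis uses the hybrid solutions of~\cite{bfns,wz,ity} and a standard change of measure (see, e.g.,~\cite{cd}).

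We verify $k$-submodularity through marginal values. For an element $e$ with $\bx(e)=0$, let $\Delta_{e,i}f(\bx)$ be the change in $f(\bx)$ when $e$ receives the label $i\in[k]$.

\begin{theorem}[Ward and \Zivny~\cite{wz}]\label{thm:char}
A function $f$ is $k$-submodular exactly when both of the following hold:
\begin{enumerate}
\item[(i)] $\Delta_{e,i}f(\bx)\geq\Delta_{e,i}f(\by)$ whenever $\bx\preceq\by$ and $\by(e)=0$;
\item[(ii)] $\Delta_{e,i}f(\bx)+\Delta_{e,j}f(\bx)\geq0$ whenever $\bx(e)=0$ and $i\neq j$.
\end{enumerate}
\end{theorem}

In particular, a function whose marginal values are nonnegative and nonincreasing is monotone $k$-submodular.

Section~\ref{sec:alg} contains the two algorithms. Section~\ref{sec:lower} proves the query lower bounds and compares them with the algorithms. Section~\ref{sec:np} deals with explicitly given functions.

\section{Approximation algorithms beyond the greedy ratio}\label{sec:alg}

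\subsection{Framework}

We use two facts from~\cite{ity}. In the numbering of the arXiv version, (i) is Proposition~2.1, and (ii) is Theorem~2.3 together with the last display in the proof of Lemma~2.2.

\begin{proposition}[Iwata, Tanigawa, and Yoshida~\cite{ity}]\label{prop:ity}
Let $f$ be nonnegative and $k$-submodular.
\begin{enumerate}
\item[(i)] Some maximizer of $f$ labels every element.
\item[(ii)] A randomized algorithm with at most $nk+1$ queries finds $\bs$ and its value, with $\bbE[f(\bs)]\geq\frac12(\max f+f(\mathbf0))$.
\end{enumerate}
\end{proposition}

Throughout this section $\bo\in[k]^V$ denotes a maximizer as in~(i).

For fixed $k$, a single functional describes both the algorithm and the hard instances. A \emph{profile} is a nonincreasing function $q:[0,1]\to[1/k,1]$. One may think of $q(t)$ as the chance of choosing the optimal label when a fraction $t$ of the elements has been labeled. Define
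\begin{equation}\label{eq:Phi}
g(t)=\exp\Bigl(-\int_0^t\frac{1-q(u)}{1-u}\,du\Bigr),\qquad \Phi(q)=\int_0^1g(t)\,dt.
\end{equation}
A constant profile has $g(t)=(1-t)^{1-q}$ and $\Phi(q)=1/(2-q)$. For $q=1/k$ this equals $\rho_k$.

\subsection{Partial enumeration for non-monotone functions}

\begin{theorem}\label{thm:enum}
For $1\leq d\leq n$ we have $Q_{n,k}\bigl(\frac{n+d-1}{2n}\bigr)\leq(n+1)k^d$.
\end{theorem}

\begin{proof}
Choose a uniformly random set $I\subseteq V$ of size $d-1$. For each of the $k^{d-1}$ labelings of $I$, fix these labels and apply Proposition~\ref{prop:ity}(ii) to the resulting function on $V\setminus I$. Return the best vector found. This takes at most $k^{d-1}(nk+1)$ queries.

Let $\bo_I$ agree with $\bo$ on $I$ and vanish elsewhere. Given $I$, the run that starts from $\bo_I$ has expected value at least $\frac12(f(\bo)+f(\bo_I))$. When the labels of $\bo$ are inserted in a uniformly random order, the expected increments of $f$ are nonincreasing by Theorem~\ref{thm:char}(i). Since $f(\mathbf0)\geq0$, this gives $\bbE[f(\bo_I)]\geq\frac{d-1}{n}f(\bo)$, and the ratio follows.
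\end{proof}

\subsection{A repeated randomized greedy algorithm for monotone functions}

The next lemma supplies the distribution used in one greedy step. The vector $y$ will hold the marginal values of the current element. The algorithm uses only $p$, and the analysis uses $p^i$ when the optimal label is $i$. We write $\KL$ for relative entropy.

\begin{lemma}\label{lem:tilt}
Let $q\in[1/k,1)$, $\kappa\geq1$ and $y\in\bbR_+^k$. There are probability vectors $p,p^1,\dots,p^k$ on $[k]$ such that, for every $i\in[k]$,
\begin{align}
\KL(p^i\|p)&\leq D(q),\label{eq:cost}\\
(\kappa-p^i_i)\,y_i&\leq(\kappa-q)\,\langle p^i,y\rangle.\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
The simplex is compact and $\KL$ is lower semicontinuous. By taking limits we may therefore assume that $q>1/k$ and that all $y_i$ are positive.

Put $c=D(q)\in(0,\log k)$. For $0<u<\mathrm e^{-c}$, let $A=A(u)\in(u,1)$ be the unique solution of $\kl(A\|u)=c$, and set
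\[
\mu(u)=\frac{A-u}{1-A},\qquad\mu(0)=0.
\]

\begin{claim}\label{clm:convex}
The function $\mu$ is a continuous increasing bijection from $[0,\mathrm e^{-c})$ to $[0,\infty)$, and $u\mu(u)$ is convex.
\end{claim}

\begin{proof}
From $c\geq A\log(1/u)-\log2$ we get $A\to0$ as $u\to0$. Also $A\to1$ as $u\to\mathrm e^{-c}$. So $\mu$ tends to $0$ and to $\infty$ at the two ends.

Let $\lambda=\log\frac{A(1-u)}{u(1-A)}>0$. Then $\mu=u(\mathrm e^\lambda-1)$ and $1+\mu=\frac{1-u}{1-A}$. Implicit differentiation gives $A'=\frac{A-u}{\lambda u(1-u)}>0$, and hence $\mu'=\frac1{1-A}\bigl(\frac{\mu}{\lambda u}-1\bigr)$. We write this in two ways:
\begin{equation}\label{eq:two}
u\mu'=\frac{u}{1-A}\Bigl(\frac{\mathrm e^\lambda-1}{\lambda}-1\Bigr)
=\frac{\mu}{1-A}\Bigl(\frac1\lambda-\frac1{\mathrm e^\lambda-1}\Bigr).
\end{equation}
Both brackets are positive. Thus $\mu'>0$, and both factors in front of the brackets increase with $u$. The first bracket increases with $\lambda$. The second decreases with $\lambda$, since its derivative is $-\lambda^{-2}+(2\sinh(\lambda/2))^{-2}<0$.

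At a point where $\lambda'\geq0$, the first form in~\eqref{eq:two} shows $(u\mu')'\geq0$. At a point where $\lambda'\leq0$, the second form shows the same. Therefore $(u\mu)'=\mu+u\mu'$ is increasing.
\end{proof}

Let $\psi(u)=u+(1-q)\mu(u)$. By Claim~\ref{clm:convex}, $\psi$ is an increasing bijection onto $[0,\infty)$ and $u\psi(u)$ is convex. Since $A(1/k)=q$, we have $\psi(1/k)=q$. For $b>0$ define
\[
p_i=\psi^{-1}\bigl(\max\{\kappa-b/y_i,\,0\}\bigr)\qquad(i\in[k]).
\]
The sum $\sum_ip_i$ is continuous in $b$ and vanishes for large $b$. As $b\to0$ it tends to $k\psi^{-1}(\kappa)$, which exceeds $1$ because $\kappa>q$. Fix $b$ with $\sum_ip_i=1$. Then
\begin{equation}\label{eq:level}
(\kappa-\psi(p_i))\,y_i\leq b,\quad\text{with equality if }p_i>0.
\end{equation}
The convexity of $u\psi(u)$ gives $\sum_ip_i\psi(p_i)\geq\psi(1/k)=q$. By Jensen's inequality,
\begin{equation}\label{eq:mean}
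\langle p,y\rangle=\sum_{i:\,p_i>0}\frac{b\,p_i}{\kappa-\psi(p_i)}\geq\frac{b}{\kappa-\sum_ip_i\psi(p_i)}\geq\frac b{\kappa-q}.
\end{equation}

Put $\mu_i=\mu(p_i)$ and $p^i=(p+\mu_i\chi_i)/(1+\mu_i)$, where $\chi_i$ is the $i$-th unit vector. If $p_i=0$, then $p^i=p$. Otherwise $p^i_i=A(p_i)$ and the other entries of $p^i$ are proportional to those of $p$, so $\KL(p^i\|p)=\kl(A(p_i)\|p_i)=c$. This proves~\eqref{eq:cost}.

After multiplication by $1+\mu_i$, inequality~\eqref{eq:local} reads
\[
\bigl(\kappa(1+\mu_i)-p_i-\mu_i\bigr)y_i\leq(\kappa-q)\bigl(\langle p,y\rangle+\mu_iy_i\bigr).
\]
This is the same as $(\kappa-\psi(p_i))y_i\leq(\kappa-q)\langle p,y\rangle$, which follows from~\eqref{eq:level} and~\eqref{eq:mean}.
\end{proof}

Fix a profile $q$ with $q(0)<1$, and let $n\geq2$. For $1\leq j\leq n$ set
\[
q_j=q(j/n),\qquad r_j=n-j+1,\qquad w_j=(1-1/r_j)^{2-q_j}.
\]
Define $R_n,\dots,R_0$ and $\kappa_1,\dots,\kappa_n$ by
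\begin{equation}\label{eq:rec}
R_n=\frac1{2-q_n},\qquad R_{j-1}=w_jR_j+\frac{1-w_j}{2-q_j},\qquad\kappa_j=q_j-1+\frac1{R_j}.
\end{equation}
Since $q_j$ is nonincreasing, backward induction gives $0<R_j\leq1/(2-q_j)$ for $j\geq1$. Hence $\kappa_j\geq1$, and Algorithm~\ref{alg:greedy} is well defined.

\begin{algorithm}[ht]
\caption{}\label{alg:greedy}
\begin{algorithmic}
\REQUIRE{A nonnegative monotone $k$-submodular function $f$.}
\STATE{$\bs\leftarrow\mathbf0$.}
\FOR{$j=1,\dots,n$}
\STATE{Pick an unlabeled element $e$ uniformly at random, and let $y_i\leftarrow\Delta_{e,i}f(\bs)$ for $i\in[k]$.}
\STATE{Take $p$ from Lemma~\ref{lem:tilt} applied to $(q_j,\kappa_j,y)$.}
\STATE{Give $e$ the label $i$ with probability $\tilde p_i=(1-\frac1n)p_i+\frac1{nk}$.}
\ENDFOR
\RETURN{$\bs$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $k\geq2$, a profile $q$ with $q(0)<1$, and $\rho\in(\rho_k,\Phi(q))$. Let $I(q)=\int_0^1D(q(t))\,dt$. For all large $n$, the best of $\exp(nI(q)+o(n))$ independent runs of Algorithm~\ref{alg:greedy} is a $\rho$-approximation for nonnegative monotone $k$-submodular functions. In particular, $E_k^+(\rho)\leq I(q)$.
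\end{theorem}

\begin{proof}
We may assume $f(\bo)>0$. Let $\mathbb P$ be the law of the sequence of elements and labels in one run. Let $\mathbb P^*$ be the law obtained when each label is drawn from $p^{i^*}$ instead of $\tilde p$, where $i^*=\bo(e)$. Write $\bbE^*$ for expectation under $\mathbb P^*$.

\begin{claim}\label{clm:value}
$\bbE^*[f(\bs)]\geq R_0f(\bo)$, and $R_0\to\Phi(q)$ as $n\to\infty$.
\end{claim}

\begin{proof}
Let $\bs^{(j)}$ be the vector after $j$ steps. Let $\bo^{(j)}$ agree with $\bs^{(j)}$ on its labeled elements and with $\bo$ elsewhere. Put
\[
S_j=\bbE^*[f(\bs^{(j)})],\qquad T_j=\bbE^*[f(\bo^{(j)})].
\]
Monotonicity gives $T_j\geq S_j$. With $y$ and $i^*$ referring to step $j$, we have
\begin{align*}
S_j-S_{j-1}&=\bbE^*[\langle p^{i^*},y\rangle],\\
T_{j-1}-T_j&\leq\bbE^*[(1-p^{i^*}_{i^*})\,y_{i^*}],\\
(T_{j-1}-S_{j-1})/r_j&\leq\bbE^*[y_{i^*}].
\end{align*}
For the second line, note that $\bo^{(j)}=\bo^{(j-1)}$ if the label $i^*$ is drawn. Otherwise, erasing the label of $e$ in $\bo^{(j-1)}$ loses at most $y_{i^*}$ by Theorem~\ref{thm:char}(i), and inserting the new label loses nothing. For the third line, $f(\bo^{(j-1)})-f(\bs^{(j-1)})$ is at most the sum of $\Delta_{e',\bo(e')}f(\bs^{(j-1)})$ over the $r_j$ unlabeled elements $e'$, and $e$ is uniform among them.

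Together with~\eqref{eq:local} and $\kappa_j\geq1$, these relations yield
\begin{equation}\label{eq:step}
(\kappa_j-q_j)(S_j-S_{j-1})\geq(T_{j-1}-T_j)+\frac{\kappa_j-1}{r_j}(T_{j-1}-S_{j-1}).
\end{equation}
We have $R_j(\kappa_j-q_j)=1-R_j$. Bernoulli's inequality gives $1-w_j\leq(2-q_j)/r_j$, so
\[
R_{j-1}-R_j=(1-w_j)\Bigl(\frac1{2-q_j}-R_j\Bigr)\leq\frac{1-(2-q_j)R_j}{r_j}=\frac{R_j(\kappa_j-1)}{r_j}.
\]
Multiplying~\eqref{eq:step} by $R_j$ and rearranging, we obtain
\[
(1-R_j)S_j+R_jT_j\geq(1-R_{j-1})S_{j-1}+R_{j-1}T_{j-1}.
\]
Since $S_n=T_n$, $T_0=f(\bo)$, $S_0\geq0$ and $R_0\leq1$, it follows that $S_n\geq R_0f(\bo)$.

Let $q^{(n)}$ be the step profile with value $q_j$ on $(\frac{j-1}n,\frac jn]$. Let $g$ be its function in~\eqref{eq:Phi}, and put $M(t)=(1-t)g(t)$. On the $j$-th interval $M'=-(2-q_j)g$, and $M(\frac jn)=w_jM(\frac{j-1}n)$. As $w_n=0$, unrolling~\eqref{eq:rec} gives
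\[
R_0=\sum_{j=1}^nM\Bigl(\frac{j-1}n\Bigr)\frac{1-w_j}{2-q_j}=\Phi(q^{(n)}).
\]
Finally $q^{(n)}\to q$ almost everywhere, so $\Phi(q^{(n)})\to\Phi(q)$ by dominated convergence.
\end{proof}

The logarithm of the likelihood ratio of $\mathbb P^*$ to $\mathbb P$ is $\Lambda=\sum_j\Lambda_j$, where $\Lambda_j=\log(p^{i^*}_i/\tilde p_i)$ for the label $i$ drawn in step $j$. Under $\mathbb P^*$, given the past, the mean of $\Lambda_j$ is at most $D(q_j)-\log(1-1/n)$ by~\eqref{eq:cost}. These bounds sum to at most $nI(q)+2$, because $D(q(t))$ is nonincreasing.

The conditional second moment of $\Lambda_j$ is at most $1+\log^2(nk)$, because $\tilde p_i\geq1/(nk)$ and $u\log^2u\leq1$ on $(0,1]$. Let $K=nI(q)+2+n^{2/3}$. Chebyshev's inequality for the martingale of centered increments shows that $\mathbb P^*(\Lambda>K)=o(1)$, uniformly in $f$.

Fix $\rho'\in(\rho,\Phi(q))$, and let $\mathcal A$ be the event $f(\bs)\geq\rho'f(\bo)$. Claim~\ref{clm:value} gives $\mathbb P^*(\mathcal A)\geq R_0-\rho'$. Therefore
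\[
\mathbb P(\mathcal A)\geq\mathrm e^{-K}\,\mathbb P^*(\mathcal A\cap\{\Lambda\leq K\})\geq\mathrm e^{-K}\bigl(\Phi(q)-\rho'-o(1)\bigr).
\]
Among $\lceil n\mathrm e^K\rceil$ runs, the event $\mathcal A$ occurs at least once with probability $1-o(1)$. For large $n$ the best run thus has expected value at least $\rho f(\bo)$. Each run makes at most $nk+1$ queries.
\end{proof}

\section{Inapproximability}\label{sec:lower}

Both lower bounds hide a uniformly random vector $\bo\in[k]^V$. For a vector $\bx$, let $m=m(\bx)$ be the number of labeled elements, and let $a=a(\bx)$ be the number of elements $e$ with $\bx(e)=\bo(e)$. We first record the usual indistinguishability argument.

\begin{lemma}\label{lem:plant}
Let $f_*$ and $f_{\bo}$ $(\bo\in[k]^V)$ be nonnegative monotone $k$-submodular functions with $\max f_{\bo}=M>0$ and $\max f_*\leq rM$. Suppose that $\Pr_{\bo}[f_{\bo}(\bx)\neq f_*(\bx)]\leq\beta$ for every fixed $\bx$. Then $\Qm_{n,k}(\rho)+1\geq(\rho-r)/\beta$.
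\end{lemma}

\begin{proof}
Take a $\rho$-approximation algorithm with $Q$ queries, fix its random choices, and run it on $f_*$. Its queries and its output are at most $Q+1$ vectors that do not depend on $\bo$. With probability at least $1-(Q+1)\beta$, the functions $f_{\bo}$ and $f_*$ agree on all of them. In that case the run on $f_{\bo}$ is the same, and its output has value at most $rM$. Averaging over $\bo$ and the random choices gives $\rho\leq r+(Q+1)\beta$.
\end{proof}

\subsection{A large number of labels}

\begin{theorem}\label{thm:stair}
For all $k\geq2$, $1\leq d\leq n$ and $\rho\in(0,1]$,
\[
\Qm_{n,k}(\rho)+1\geq\Bigl(\rho-\frac{n+d-2}{2n}\Bigr)\frac{k^d}{\binom nd}.
\]
\end{theorem}

\begin{proof}
For integers $u\geq0$ let $b(u)=\max\{u-d+2,0\}$ and $B(u)=\sum_{v=0}^{u-1}b(v)$. Then $B(u)=0$ for $u\leq d-1$, and $B(n)=(n-d+1)(n-d+2)/2$. Define
\[
f_*(\bx)=m-\frac{B(m)}{n-d+1},\qquad f_{\bo}(\bx)=f_*(\bx)+\frac{B(a)}{n-d+1}.
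\]
Both functions vanish at $\mathbf0$. For an unlabeled element $e$,
\[
\Delta_{e,i}f_{\bo}(\bx)=
\begin{cases}
1-\dfrac{b(m)}{n-d+1}&\text{if }i\neq\bo(e),\\[3mm]
1-\dfrac{b(m)-b(a)}{n-d+1}&\text{if }i=\bo(e),
\end{cases}
\]
and $\Delta_{e,i}f_*(\bx)$ is given by the first line for every $i$. Since $a\leq m\leq n-1$, these values lie in $[0,1]$.

Labeling one more element replaces $(m,a)$ by $(m+1,a)$ or by $(m+1,a+1)$. Because $b$ is nondecreasing and convex and $m\geq a$, neither change decreases $b(m)$ or $b(m)-b(a)$. So the marginal values are nonincreasing, and both functions are monotone $k$-submodular by Theorem~\ref{thm:char}.

We have $\max f_{\bo}=f_{\bo}(\bo)=n$ and $\max f_*=(n+d-2)/2$. The two functions differ at $\bx$ only if $a(\bx)\geq d$, which has probability at most $\binom ndk^{-d}$. Lemma~\ref{lem:plant} completes the proof.
\end{proof}

\begin{corollary}\label{cor:stair}
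Fix $n\geq1$ and $\rho\in[1/2,1]$, and let $d=\min\{n,\lceil(2\rho-1)n\rceil+1\}$. As $k\to\infty$, both $Q_{n,k}(\rho)$ and $\Qm_{n,k}(\rho)$ are $\Theta(k^d)$, with implied constants depending on $n$ and $\rho$.
\end{corollary}

\begin{proof}
Since $d-2<(2\rho-1)n$, the first factor in Theorem~\ref{thm:stair} is positive. This gives the lower bound. If $d<n$, then $\rho\leq\frac{n+d-1}{2n}$ and Theorem~\ref{thm:enum} gives the upper bound. If $d=n$, it suffices to query all of $[k]^V$, by Proposition~\ref{prop:ity}(i).
\end{proof}

\subsection{A fixed number of labels}\label{sec:fixed}

When $k$ is fixed, a typical query has about $m/k$ correct labels, so the cutoff for $a$ has to grow with $m$. We let a profile prescribe the slope of this cutoff. The resulting ratio is again $\Phi(q)$.

\begin{theorem}\label{thm:lower}
Let $k\geq2$ and $0<\delta<1$. Let $q$ be a profile that equals $1$ on $[0,\delta]$, and is continuous and at most $1/2$ on $(\delta,1]$. Put
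\[
\xi(t)=\int_0^tq(u)\,du,\qquad J(q)=\min_{\delta\leq t\leq1}t\,D\bigl(\xi(t)/t\bigr).
\]
Then $\Qm_{n,k}(\rho)+1\geq(\rho-\Phi(q))\,\mathrm e^{nJ(q)}$ for all $n$ and all $\rho\in(\Phi(q),1]$. In particular, $E_k^-(\rho)\geq J(q)$ for these $\rho$.
\end{theorem}

\begin{proof}
Let $g$ be as in~\eqref{eq:Phi}, extended continuously by $g(1)=0$, and let $\varphi(t)=\int_0^tg$. The function $\zeta(t)=t-\xi(t)$ vanishes on $[0,\delta]$ and has derivative $1-q(t)\in[1/2,1)$ on $(\delta,1)$. Let $\tau:[0,\zeta(1)]\to[\delta,1]$ be the inverse of its restriction to $[\delta,1]$, and put $\tau(z)=1$ for $z>\zeta(1)$.

On the triangle $\{(x,z)\in\bbR_+^2\mid x+z\leq1\}$ define the continuous function
\[
F(x,z)=\varphi(u)+(t-u)\,g(u),\qquad\text{where }t=x+z,\quad u=\min\{t,\tau(z)\}.
\]
Call a point \emph{ordinary} if $t\leq\tau(z)$. This is equivalent to $\zeta(t)\leq z$, that is, to $x\leq\xi(t)$. At an ordinary point, $F(x,z)=\varphi(t)$.

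\begin{claim}\label{clm:kernel}
For $x+z<1$, both partial derivatives of $F$ lie in $[0,1]$ and are nonincreasing in each variable.
\end{claim}

\begin{proof}
At a point with $z>0$ that is not ordinary, we have $u=\tau(z)$, $\tau'(z)=1/(1-q(u))$ and $g'(u)=-(1-q(u))g(u)/(1-u)$. Hence
\begin{equation}\label{eq:partials}
F_x=g(u),\qquad F_z=g(u)+(t-u)g'(u)\tau'(z)=(1-t)\,\frac{g(u)}{1-u}.
\end{equation}
In the ordinary region $u=t$ and both derivatives equal $g(t)$, so the final expressions in~\eqref{eq:partials} are valid there too. They are continuous, and therefore also hold on the common boundary of the two regions and at $z=0$. Since $u\leq t$, they lie in $[0,1]$.

The function $u$ is nondecreasing in $x$ and $z$, so $F_x$ is nonincreasing. In the ordinary region $F_z=g(x+z)$ is nonincreasing. In the other region $u$ does not depend on $x$, so $F_z$ is nonincreasing in $x$. There we also have
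\[
\frac{\partial}{\partial z}\log F_z=-\frac1{1-t}+\frac{q(u)}{1-q(u)}\cdot\frac1{1-u}\leq0,
\]
because $q(u)\leq1/2$ and $u\leq t$. Each horizontal or vertical segment passes between the regions at most once, since $\tau'>1$ on $(0,\zeta(1))$ and all points with $z\geq\zeta(1)$ are ordinary. The claim follows from the continuity of $F_z$.
\end{proof}

Set $f_{\bo}(\bx)=F(a/n,(m-a)/n)$ and $f_*(\bx)=\varphi(m/n)$. Every marginal value of $f_{\bo}$ is the integral of $F_x$ or $F_z$ over a segment of length $1/n$. By Claim~\ref{clm:kernel} and Theorem~\ref{thm:char}, $f_{\bo}$ is nonnegative, monotone, $k$-submodular and at most $1$. As $g=1$ on $[0,\delta]$,
\[
f_{\bo}(\bo)=F(1,0)=\varphi(\delta)+(1-\delta)g(\delta)=1.
\]
The function $f_*$ is monotone $k$-submodular because $\varphi$ is nondecreasing and concave. Its maximum is $\Phi(q)$.

Fix $\bx$ and let $t=m/n$. The two functions differ at $\bx$ only if $a>n\xi(t)$. This is impossible for $t\leq\delta$. For $t>\delta$, the variable $a$ is binomial with parameters $m$ and $1/k$, and $\xi(t)/t\geq1/k$. By the Chernoff bound the probability is at most $\exp(-mD(\xi(t)/t))\leq\mathrm e^{-nJ(q)}$. Now apply Lemma~\ref{lem:plant}.
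\end{proof}

\subsection{Comparison with the algorithms}

Theorems~\ref{thm:upper} and~\ref{thm:lower} attach the same ratio to a profile. They differ in the exponent, $I(q)$ or $J(q)$, and in the profiles they allow. We now choose profiles on each side.

\begin{theorem}\label{thm:compare}
Let $k\geq2$ and $\rho=\rho_k+\varepsilon\in(\rho_k,1]$. The exponents for monotone functions satisfy~\eqref{eq:sandwich}, and the following hold.
\begin{enumerate}
\item[(a)] $\frac12\,\varepsilon\log(1+k\varepsilon)\leq E_k^-(\rho)\leq E_k^+(\rho)\leq48\,\varepsilon\log(1+k\varepsilon)$.
\item[(b)] As $k\varepsilon\to\infty$, both $E_k^-(\rho)$ and $E_k^+(\rho)$ are $(2+o(1))\,\varepsilon\log(k\varepsilon)$.
\item[(c)] For fixed $k\geq3$ and $\varepsilon\to0$, we have $E_k^+(\rho)\leq(\frac43+o(1))\,E_k^-(\rho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\theta=1-1/k$, so that $\rho_k=1/(1+\theta)$.

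\medskip\noindent\emph{Proof of~\eqref{eq:sandwich}.}
Apply Theorem~\ref{thm:lower} with $q=1/k$ on $(\delta,1]$. Then $\Phi(q)=\delta+(1-\delta)\rho_k=\rho_k(1+\theta\delta)$. Since $D$ is convex and $D(1/k)=0$, the function $tD(1/k+\theta\delta/t)$ is nonincreasing in $t$. Thus $J(q)=D(1/k+\theta\delta)$, and letting $\theta\delta$ increase to $\varepsilon/\rho_k$ gives the lower bound.

For $\rho<1$, apply Theorem~\ref{thm:upper} to constant profiles decreasing to $2-1/\rho=1/k+\varepsilon/(\rho\rho_k)$. For $\rho=1$, exhaustive search gives $E_k^+(1)\leq\log k=D(1)$.

\medskip\noindent\emph{Proof of~(a).}
Let $L(u)=(1+u)\log(1+u)-u$. For $0\leq\eta\leq\theta$,
\begin{equation}\label{eq:D}
D(1/k+\eta)=L(k\eta)/k+\theta L(-\eta/\theta).
\end{equation}
We have $\frac u2\log(1+u)\leq L(u)\leq u\log(1+u)$ for $u\geq0$, and $0\leq L(-u)\leq u^2$ for $0\leq u\leq1$. Also $\theta\geq1/2$ and $\eta\leq\log(1+2\eta)$. Hence
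\[
\tfrac12\,\eta\log(1+k\eta)\leq D(1/k+\eta)\leq3\,\eta\log(1+k\eta).
\]
Both values of $\eta$ in~\eqref{eq:sandwich} lie in $[\varepsilon,4\varepsilon]$, and (a) follows.

\medskip
For the remaining parts, write a profile as $q=1/k+h$ and put $H(t)=\int_0^t\frac{h(u)}{1-u}\,du$. Then $g(t)=(1-t)^\theta\mathrm e^{H(t)}$. Changing the order of integration in the term linear in $H$, we get
\begin{equation}\label{eq:expand}
\Phi(q)=\rho_k+\rho_k\int_0^1h(u)(1-u)^\theta\,du+\int_0^1(1-t)^\theta\bigl(\mathrm e^{H(t)}-1-H(t)\bigr)\,dt.
\end{equation}
The last term is nonnegative. It is $O(\alpha^2)$ as $\alpha\to0$ if $H(t)\leq O(\alpha)(1+\log\frac1{1-t})$ uniformly in $t$.

\medskip\noindent\emph{Proof of~(b).}
Here $k\to\infty$. By~\eqref{eq:D}, $D(1/k+\eta)\geq\eta(\log(k\eta)-1)$. Taking $\eta=\varepsilon/\rho_k=(2-1/k)\varepsilon$ in~\eqref{eq:sandwich} gives the lower bound.

For the upper bound, fix $\sigma\in(0,1)$ and let $\eta=2\varepsilon/(\sigma(1-\sigma))$. If $\eta<\theta$, take $h=\eta$ on $[0,\sigma]$ and $h=0$ afterwards. By~\eqref{eq:expand}, $\Phi(q)>\rho_k+\eta\sigma(1-\sigma)/2=\rho$. Theorem~\ref{thm:upper} then gives
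\[
E_k^+(\rho)\leq\sigma D(1/k+\eta)\leq\sigma(1/k+\eta)\log(1+k\eta)=\frac{2+o(1)}{1-\sigma}\,\varepsilon\log(k\varepsilon).
\]
If $\eta\geq\theta$, then $\varepsilon\geq\sigma(1-\sigma)/4$, and Theorem~\ref{thm:enum} gives $E_k^+(\rho)\leq(2\rho-1)\log k=(2+o(1))\varepsilon\log(k\varepsilon)$. Since $\sigma$ can be arbitrarily small, (b) follows.

\medskip\noindent\emph{Proof of~(c).}
As $\eta\to0$ we have $D(1/k+\eta)=(1+o(1))C\eta^2$, where $C=k^2/(2(k-1))$. We use two families of profiles with a parameter $\alpha\to0$. Both satisfy the bound on $H$ stated after~\eqref{eq:expand}.

First take $h(t)=\alpha(1-t)^\theta$. Then
\[
\Phi(q)-\rho_k=(1+o(1))\frac{\rho_k\alpha}{2\theta+1},\qquad I(q)=(1+o(1))\frac{C\alpha^2}{2\theta+1}.
\]
By Theorem~\ref{thm:upper},
\begin{equation}\label{eq:nearU}
E_k^+(\rho)\leq(1+o(1))\,(2\theta+1)\,C\varepsilon^2/\rho_k^2.
\end{equation}

Next let $\delta=\alpha^{3/2}$, with $h=\theta$ on $[0,\delta]$ and $h(t)=\alpha/(2\sqrt t)$ on $(\delta,1]$. For $t\geq\delta$ we have $\alpha/\sqrt t\leq\alpha^{1/4}$. As $k\geq3$, Theorem~\ref{thm:lower} applies when $\alpha$ is small. For small $\alpha$ and $t\geq\delta$,
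\[
\xi(t)-t/k=\theta\delta+\alpha\sqrt t-\alpha\sqrt\delta\geq\alpha\sqrt t,
\]
so $J(q)\geq(1-o(1))C\alpha^2$. By~\eqref{eq:expand}, $\Phi(q)-\rho_k=(1+o(1))\rho_kW\alpha$, where
\[
W=\int_0^1\frac{(1-u)^\theta}{2\sqrt u}\,du=\frac{\sqrt\pi\,\Gamma(\theta+1)}{2\,\Gamma(\theta+3/2)}.
\]
Therefore
\begin{equation}\label{eq:nearL}
E_k^-(\rho)\geq(1-o(1))\,W^{-2}\,C\varepsilon^2/\rho_k^2.
\end{equation}
The quotient of the constants in~\eqref{eq:nearU} and~\eqref{eq:nearL} is
\[
(2\theta+1)W^2=\frac\pi2\cdot\frac{\Gamma(\theta+1)^2}{\Gamma(\theta+1/2)\,\Gamma(\theta+3/2)}.
\]
It increases with $\theta$ because $\Gamma'/\Gamma$ is concave, and it equals $4/3$ at $\theta=1$.
\end{proof}

\section{Inapproximability for sums of functions of two variables}\label{sec:np}

For $d=2$, the function $f_{\bo}$ in the proof of Theorem~\ref{thm:stair} gains $1$ for each labeled element and loses $1/(n-1)$ for each labeled pair that disagrees with $\bo$. The same construction works for arbitrary constraints on pairs.

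A \emph{binary constraint system} over $[k]$ consists of a loopless multigraph $(V,\mathcal E)$ and a relation $C_{uv}\subseteq[k]^2$ for each edge $uv$. The PCP theorem~\cite{as,almss} and the parallel repetition theorem~\cite{raz} give a constant $\gamma>0$ with the following property. For every sufficiently large $k$, it is NP-hard to distinguish satisfiable systems over $[k]$ from those in which every labeling satisfies at most a $k^{-\gamma}$ fraction of the edges.

\begin{theorem}\label{thm:np}
For this $\gamma$ and every sufficiently large $k$, it is NP-hard to approximate $\max f$ within the ratio $1/2+k^{-\gamma}$ when $f$ is an explicitly given sum of monotone $k$-submodular functions, each of which depends on two variables and takes values in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
Given a constraint system, define for each edge $uv$
\[
f_{uv}(\bx)=
\begin{cases}
0&\text{if }\bx(u)=\bx(v)=0,\\
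2&\text{if }(\bx(u),\bx(v))\in C_{uv},\\
1&\text{otherwise.}
\end{cases}
\]
Labeling one endpoint has marginal value $1$ while the other endpoint is unlabeled, and marginal value $0$ or $1$ afterwards. So $f_{uv}$ is monotone $k$-submodular by Theorem~\ref{thm:char}.

Let $f=\sum_{uv\in\mathcal E}f_{uv}$. Its maximum is attained on $[k]^V$, where $f(\bx)$ equals $|\mathcal E|$ plus the number of satisfied edges. Thus $\max f=2|\mathcal E|$ in the satisfiable case, and $\max f\leq(1+k^{-\gamma})|\mathcal E|$ in the other case. An approximation within $1/2+k^{-\gamma}$ separates the two.
\end{proof}

\end{document}
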